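# A sharp low-degree threshold for Gromov-Wasserstein alignment of block model networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an optimal Gromov-Wasserstein coupling between two correlated samples of the network stochastic block model can be found efficiently. The networks have $n$ nodes in $N\ge\log^{10}n$ known communities, the smallest of size $b\ge n^\varepsilon$. Their weights are Gaussian or Bernoulli, with known means, known variances of constant order, and correlation $\rho$. Put $\lambda=2N\rho^2$ for directed networks and $\lambda=N\rho^2$ for undirected ones.

For every fixed $\lambda>0$, the hidden matching is the unique optimal coupling with high probability. If $\lambda>1/e$, a leave-out version of the entropic Gromov-Wasserstein iteration finds it in polynomial time. If $\lambda<1/e$, this iteration improves on blind guessing by an explicit factor smaller than $e$, and no polynomial of degree $o(\min(N,b))$ does asymptotically better. For a single community and $\rho\ge n^{-1/2}$, the same argument shows that matching requires degree of order $\rho^{-2}$. These lower bounds concern polynomial estimators, not arbitrary algorithms.

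## 1 Introduction

### 1.1 Motivation and related literature

Chowdhury and Mémoli [CM19] extended the Gromov-Wasserstein (GW) distance to weighted, directed networks, and proposed a Gaussian stochastic block model (SBM) as a benchmark. The distance is the value of a nonconvex program, so in practice one either compares cheap network invariants or runs the entropic iteration of [PCS16], a relative of graduated assignment [GR96]. Global guarantees for entropic solvers are available under a condition on the regularization [RGK23].

This leaves a basic question. When cheap invariants sort the nodes into classes but do not identify them, can an optimal coupling still be found, and could a more elaborate method do better than the entropic one?

A natural test is to correlate two networks along a hidden matching. With one Gaussian community, the matching is statistically recoverable once $\rho^2$ exceeds a constant times $(\log n)/n$ [Gan22, WXY22]. Tree counting matches random graphs when $\rho^2$ exceeds Otter's constant [MWXY23]; see [CWY26] for a recent fast algorithm. Ding and Li [DL22] match Gaussian networks in polynomial time for every constant $\rho>0$. They ask for evidence of hardness as $\rho\to0$, and for the computational transitions of block models. Algorithms that use communities or attributes appear in [YSC23, CR24, WWW24].

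Evidence of hardness usually takes the form of a lower bound against polynomials, with degree $D$ serving as a heuristic proxy for time $\exp(\tilde\Theta(D))$ [KWB22]. For graph matching, the bounds we know of concern *detecting* correlation. Ding, Du and Li [DDL23] exclude degree $O(\rho^{-1})$, and also treat sparse graphs below Otter's constant. Li [Li25] passes from detection to recovery in sparse models by assuming a low-degree conjecture. In our main regime detection is easy, so this route is closed.

Direct lower bounds for estimation were introduced by Schramm and Wein [SW22], and extended to some permutation problems in [EGV25]. The closest work is that of Sohn and Wein [SW25], who use dual certificates to obtain sharp constants for models with independent latent variables. These include the constant $1/e$ for a planted submatrix, which was first found through message passing [DM15, HWX18]. We borrow the dual certificate viewpoint from [SW25]. The recursion $x\mapsto e^{\lambda x}$ and the device of withholding data come from the message passing literature.

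### 1.2 Contributions

In the regime described in the abstract (Definition 2), we show that the hidden matching is the unique optimal coupling for every $\lambda>0$ (Theorem 3). We determine the exact asymptotic performance of low-degree polynomials for $\lambda<1/e$ (Corollary 7). We then show that an entropic scheme attains this performance, and finds the optimal coupling as soon as $\lambda>1/e$ (Theorem 12).

The main result is the lower bound, Theorem 5. It is nonasymptotic, allows any number of communities and any edge densities, and holds up to degree $c\min(\rho^{-2},b)$. For one community this agrees, up to logarithms, with the exponent of an exhaustive search algorithm (Corollary 8).

The obstacle in the proof is that every node has a partner. A planted submatrix has many vertices that carry no signal, and a certificate can be supported on them. A perfect matching has none. We instead trade partners between nodes, and correct the resulting error once per matched pair. Each correction gains a factor of order $D/b$, which is why the constant $1/e$ survives.

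### 1.3 Organization of the paper

§2 defines the model and identifies its optimal coupling. §3 proves the lower bound, §4 analyzes the entropic scheme, and §5 lists open questions.

### 1.4 Notation and basic terminology

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\log^*$ for the iterated logarithm.

We use the Hanson-Wright inequality in the following form [Ada15]. Let $z$ be a centered random vector made of independent blocks of at most two coordinates, either Gaussian with bounded variances or uniformly bounded. Then for every matrix $Q$ and $u>0$,
$$\mathbb P\big(|z^TQz-\mathbb E z^TQz|>C(\|Q\|_F\sqrt u+\|Q\|_{op}u)\big)\le 2e^{-u}.$$

For $z\ge0$ and $\phi\ge0$, consider
$$\sum_{v\ge1}\frac{z^{v-1}}{(v-1)!}\sum_{\mathcal T}\prod_{i=0}^{v-1}\phi(d_i), \tag{1}$$
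where $\mathcal T$ ranges over trees on $\{0,\dots,v-1\}$ rooted at $0$, and $d_i$ counts the children of $i$. Decomposing at the root and inducting on height shows that (1) is the least $y\in[0,\infty]$ with $\sum_d\phi(d)(zy)^d/d!\le y$. For $\phi\equiv1$ and $z=\lambda$ it equals
$$x(\lambda):=\sum_{v\ge1}\frac{v^{v-1}}{v!}\lambda^{v-1}.$$
For $\lambda<1/e$, this is the least root of $x=e^{\lambda x}$, and $x(\lambda)<e$. For $\lambda>1/e$, it is infinite.

## 2 The structure of correlated networks

### 2.1 The correlated network stochastic block model

**Definition 1.** Let $X$ and $Y$ be sets of $n$ nodes, each divided into labeled communities of sizes $n_1,\dots,n_N$. Put $b=\min_c n_c$. An *edge* is an ordered pair of nodes in the directed case ($\kappa=2$) and an unordered pair in the undirected case ($\kappa=1$). Loops are allowed.

Let $\pi:X\to Y$ be a uniformly random label-preserving bijection, and let $0<\rho<1$. For an edge $e$ from community $c$ to community $c'$, set
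$$\omega_X(e)=\mu_{cc'}+\sigma_{cc'}A_e,\qquad \omega_Y(\pi e)=\mu_{cc'}+\sigma_{cc'}B_{\pi e}.$$
Given $\pi$, the couples $(A_e,B_{\pi e})$ are independent, with means $0$, variances $1$ and correlation $\rho$. In the *Gaussian model* they are jointly Gaussian. In the *Bernoulli model* both weights take values in $\{0,1\}$, with mean $\mu_{cc'}\in(0,1)$.

Both networks carry the uniform measure. The labels and parameters are known, and $\pi$ is hidden. We write $\lambda=\kappa N\rho^2$.

In the directed Gaussian model, each network is a sample from the network SBM of [CM19]. For $N=1$ and $\kappa=1$ we obtain the correlated Wigner and Erdős-Rényi models, with loops.

**Definition 2.** Fix $\varepsilon>0$. The model is *nondegenerate* if every $\sigma_{cc'}$ lies in $[\varepsilon,1/\varepsilon]$. A sequence of nondegenerate models with $n\to\infty$ is in the *many-community regime* if $\lambda>0$ is fixed, $N\ge\log^{10}n$ and $b\ge n^\varepsilon$. Implicit constants in this regime may depend on $\varepsilon$ and $\lambda$.

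**Remark 1 (Labels).** The labels represent what cheap invariants have already revealed. For instance, in a nondegenerate model, suppose the expected average outgoing weights of distinct communities differ by more than $C\sqrt{(\log n)/n}$. Then w.h.p. the labels can be read from the row averages.

**Remark 2 (Detection is easy).** The standardized block sums of the two networks form order $N^2$ independent couples with correlation $\rho$. In the many-community regime $N^2\rho^2\to\infty$, so their inner product detects the correlation for every $\lambda>0$.

### 2.2 Optimality of the hidden coupling

Couplings of the uniform measures are the matrices $P/n$ with $P$ doubly stochastic. The distance of [CM19] is $d_{\mathcal N,2}(X,Y)=\frac12\min_P\operatorname{dis}_2(P)$, where
$$\operatorname{dis}_2(P)^2=\frac1{n^2}\sum_{i,j,k,l}|\omega_X(i,k)-\omega_Y(j,l)|^2P_{ij}P_{kl}.$$
The next result is the familiar union bound, applied to pairs of permutations so that it covers all couplings.

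**Theorem 3.** *There is $C=C(\varepsilon)$ such that, in a nondegenerate model with $\rho^2\ge C(\log n)/n$, w.h.p. the coupling induced by $\pi$ is the unique minimizer of $\operatorname{dis}_2$. In particular, this holds throughout the many-community regime.*

*Proof.* Identify $X$ with $Y$ through $\pi$. For permutations $\varphi,\psi$ and a matrix $W$, write $W'(i,k)=W(\varphi i,\psi k)$. Expand the square in $\operatorname{dis}_2$ and apply Birkhoff's theorem to both copies of $P$. It then suffices to show that $\langle\omega_X,\omega_Y-\omega_Y'\rangle>0$ whenever $(\varphi,\psi)\ne(\mathrm{id},\mathrm{id})$.

Let $d\geq1$ be the larger of the numbers of points moved by $\varphi$ and by $\psi$. There are at most $n^{4d}$ pairs with a given $d$. Write $\omega_X=\mu+\xi$ and $\omega_Y=\mu+\zeta$, where $\mu$ is the matrix of means, and put $\Delta=\|\mu-\mu'\|_F$. Then
$$\langle\omega_X,\omega_Y-\omega_Y'\rangle=\tfrac12\Delta^2+\langle\xi,\mu-\mu'\rangle+\langle\mu,\zeta-\zeta'\rangle+\langle\xi,\zeta-\zeta'\rangle .$$

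The two middle terms are linear forms in the noise with coefficient norm $O(\Delta)$. With probability $1-O(n^{-6d})$ they are $O(\Delta\sqrt{d\log n})$, so the first three terms sum to at least $-O(d\log n)$.

The last term is a quadratic form with operator norm $O(1)$, Frobenius norm $O(\sqrt{nd})$ and mean at least $\varepsilon^2\rho\,d(n-1)$. With the same probability it is within $O(d\sqrt{n\log n})$ of its mean. The total is therefore positive if $C$ is large, and a union bound concludes the proof. ∎

## 3 Polynomial estimators and lower bounds

### 3.1 The gain of an estimator

A *pair* is an element $p=(k,l)\in X\times Y$ whose nodes have the same label, and $n_p$ is the size of their community. We regard $\pi$ as a set of pairs, and fix a pair $p_0$.

**Definition 3.** The *gain* of a nonzero function $f$ of the edge weights is
$$\operatorname{gain}(f)=\frac{\mathbb E[f\mid p_0\in\pi]^2}{\mathbb E[f^2]}.$$
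We write $\operatorname{gain}_D$ for its supremum over polynomials of degree at most $D$.

**Example 4.** Constants have gain $1$, and the indicator of $\{p_0\in\pi\}$ would have gain $n_{p_0}$. The least mean squared error with which a polynomial of degree at most $D$ estimates this indicator is $n_{p_0}^{-1}(1-\operatorname{gain}_D/n_{p_0})$. So when $b\to\infty$, bounded gain means asymptotically the same error as the estimator $0$.

**Theorem 5 (Low-degree lower bound).** *For every $\lambda_0<1/e$ and $\eta>0$ there is $c>0$ with the following property. In any model of Definition 1 with $\lambda\le\lambda_0$, and for any $2\le D\le c\min(\rho^{-2},b)$,*
$$\operatorname{gain}_D\le x(\lambda_0)+\eta .$$

**Proposition 6.** *In the many-community regime, for each fixed $k$ there is a polynomial of degree at most $2k$ whose gain tends to $\sum_{v=1}^{k+1}v^{v-1}\lambda^{v-1}/v!$.*

These two statements immediately give the threshold.

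**Corollary 7.** *In the many-community regime, let $D\to\infty$ with $D=o(\min(N,b))$. Then $\operatorname{gain}_D\to x(\lambda)$ if $\lambda<1/e$, and $\operatorname{gain}_D\to\infty$ if $\lambda>1/e$.*

**Corollary 8 (One community).** *Let $N=1$ and $\rho\ge n^{-1/2}$. There is an absolute $c>0$ such that $\operatorname{gain}_D\le2$ for $2\le D\le c\rho^{-2}$. If the model is nondegenerate and $\rho^2\ge C(\log n)/n$ for a large $C=C(\varepsilon)$, then w.h.p. $\pi$ can be found in time $\exp(O(\rho^{-2}\log^2n))$.*

*Proof.* For the first claim, apply Theorem 5 with $\lambda_0=1/4$ and $\eta=1/2$. Here $x(1/4)<3/2$, and the condition on $D$ forces $\lambda\le c$.

The second claim is the standard search over seeds. Try every value of $\pi$ on a fixed set $S$ of $\lceil C'\rho^{-2}\log n\rceil$ nodes. Send each remaining $i$ to the node $j\notin\pi(S)$ that maximizes $\sum_{k\in S}A_{ik}B_{j,\pi k}$. By Bernstein's inequality, the correct trial returns $\pi$ w.h.p. By Theorem 3, it is the candidate bijection of least distortion. ∎

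### 3.2 Dual certificates

A *matching* is a set of pairs with no node in common. A *link* of a matching consists of two of its pairs $(k,l)$ and $(k',l')$, possibly equal, called its *ends*. The ends are ordered when $\kappa=2$.

Introduce a variable $s_e$ for each edge of $X$ and a variable $t_e$ for each edge of $Y$. The link above has monomial $y=s_{kk'}t_{ll'}$. For a matching $\tau$, put
$$H(\tau)=\rho\sum_{\text{links of }\tau}y .$$
For a polynomial $U(s,t)$ with coefficients $u_\alpha$, indexed by multi-indices $\alpha$, put
$$\|U\|^2=\sum_\alpha(1-\rho)^{-|\alpha|}\,\alpha!\,u_\alpha^2 .$$

**Lemma 9.** *Let $U_\pi$ be polynomials such that the power series $\mathbb E[e^{H(\pi)}\mid p_0\in\pi]$ and $\mathbb E[U_\pi e^{H(\pi)}]$ agree up to degree $D$. Then $\operatorname{gain}_D\le\max_\pi\|U_\pi\|^2$.*

*Proof.* Let $\Phi=\exp(\langle s,A\rangle+\langle t,B\rangle-|s|^2/2-|t|^2/2)$. In the Bernoulli model we work modulo all $s_e^2$ and $t_e^2$, and write polynomials in $(A,B)$ in multilinear form, which does not raise their degree.

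In both models, $\mathbb E[\Phi\mid\pi]=e^{H(\pi)}$ and $U(\partial_A,\partial_B)\Phi=U(s,t)\Phi$. The coefficients of $\Phi$ up to degree $D$ span the polynomials $f$ of degree at most $D$. Hence for such $f$,
$$\mathbb E[f\mid p_0\in\pi]=\mathbb E[U_\pi(\partial_A,\partial_B)f].$$
By Cauchy-Schwarz, it remains to prove
$$\sum_\alpha\frac{(1-\rho)^{|\alpha|}}{\alpha!}\,\mathbb E[\partial^\alpha f\mid\pi]^2\le\mathbb E[f^2\mid\pi]. \tag{2}$$

In the Gaussian model, write $(A,B)=\Sigma^{1/2}z$ with $z$ standard, and let $g(z)=f(\Sigma^{1/2}z)$. Parseval's identity reads $\mathbb Eg^2=\sum_k\|\mathbb E\nabla^kg\|^2/k!$. Since $\Sigma\succeq(1-\rho)I$, this gives (2).

In the Bernoulli model, the numbers $\mathbb E[\partial^\alpha f\mid\pi]$ are the coordinates of $f$ in the tensor product of the bases $\{1,A_e,B_{\pi e},A_eB_{\pi e}-\rho\}$. The last three functions are centered. With $m=\mathbb EA_e^3$, their Gram form is
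$$(1-\rho)(z_1^2+z_2^2)+(1-\rho^2)z_3^2+\rho(z_1+z_2+mz_3)^2\ \ge\ (1-\rho)|z|^2 .$$
Tensoring over the edges gives (2). ∎

### 3.3 Construction of the certificate

Let $M$ be a matching, and let $\tau$ be a matching that uses only nodes covered by $M$. Define
$$Z(M,\tau)=\mathbb E_R\,e^{H(\tau\cup R)},\qquad Z(M)=Z(M,M)=\mathbb E[e^{H(\pi)}\mid M\subset\pi],$$
where $R$ is a uniform perfect matching of the nodes not covered by $M$. Note that $Z(M,\tau)$ depends on $M$ only through the nodes it covers.

Let $p=(k,l)$ be a pair whose nodes are not covered by $M$. A *cover* of $p$ is a matching $\gamma$ of one of two kinds:

- $\gamma=\{p\}$, for which we put $\bar\gamma=\emptyset$;
- $\gamma=\{(k,l'),(k',l)\}$, with $k'\ne k$ and $l'\ne l$ not covered by $M$, for which we put $\bar\gamma=\{(k',l')\}$.

In both cases $\gamma$ and $\bar\gamma\cup p$ cover the same nodes. The weights $w_\gamma=\mathbb P(\gamma\subset\pi\mid M\subset\pi)$ sum to one.

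**Lemma 10.** *If $\tau$ and $\tau'$ use only nodes covered by $M$, then*
$$Z(M,\tau)=\sum_L\pm\frac{\rho^{|L|}y^L}{L!}\,\mathbb P(\nu_L\subset R)\,Z(M\cup\nu_L,\tau'\cup\nu_L). \tag{E}$$
*Here $L$ ranges over the multisets of links that, for some $R$, are all links of exactly one of $\tau\cup R$ and $\tau'\cup R$. Each such link has an end in $\tau\triangle\tau'$. The set $\nu_L$ consists of the ends lying in $R$, and $L!$ is the product of the factorials of the multiplicities. The term $L=\emptyset$ is $Z(M,\tau')$.*

*If the nodes of $p$ are not covered by $M$, then*
$$Z(M\cup p,M)=\sum_\gamma w_\gamma\,Z(M\cup\gamma,M\cup\bar\gamma). \tag{C}$$

*Proof.* For (E), expand $\exp(H(\tau\cup R)-H(\tau'\cup R))$. A multiset $L$ occurs exactly when $\nu_L\subset R$, with a sign that does not depend on $R$. Given this event, the rest of $R$ is uniform.

In (C), the value of $Z$ for $\gamma=\{p\}$ is the left side itself. The other covers have equal weights, and their values of $Z$ are the expectation on the left conditioned on $(k',l')\in R$. Averaging over $l'$ removes the conditioning. ∎

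We now expand $Z(\{p_0\})$ into a sum of terms, each a multiple of a monomial times $Z(M)$. Every pair of $M$ is flagged *active* or *frozen*. Initially $p_0$ is active, and the pairs $\nu_L$ created by any use of (E) are active.

Given a term with an active pair, let $p$ be the first one in a fixed order, and write the last factor of the term as $Z(M\cup p)$. We *process* $p$ as follows.

1. Apply (E) with $(\tau,\tau')=(M\cup p,M)$. Call the multiset $L_1$, and add the new pairs to $M$. This leaves $Z(M\cup p,M)$.

2. Apply (C), and write
$$Z(M\cup\gamma,M\cup\bar\gamma)=Z(M\cup\gamma)-\big[Z(M\cup\gamma)-Z(M\cup\gamma,M\cup\bar\gamma)\big].$$
In the first term we freeze $\gamma$, call $p$ *plain*, and stop processing $p$.

   In the bracket we call $p$ *exceptional* and apply (E) with $(\tau,\tau')=(M\cup\gamma,M\cup\bar\gamma)$. The empty multiset cancels, so the resulting multiset $L_2$ is **nonempty**. Freeze $\bar\gamma$, and add it and the new pairs to $M$. This again leaves $Z(M\cup p,M)$.

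3. If $p$ is exceptional, apply (C) once more, with a cover $\gamma'$. Then apply (E) with $(\tau,\tau')=(M\cup\bar\gamma',M\cup\gamma')$, and call the multiset $L_3$. Freeze $\gamma'$ and add the new pairs to $M$. This leaves $Z(M\cup\gamma')$.

We discard any term with more than $D/2$ links, since its degree exceeds $D$. Each newly activated pair uses a new link, so the procedure terminates.

A *history* $h$ is the list of choices leading to a final term. That term is a multiple of $y^hZ(F_h)$, where $F_h$ consists of frozen pairs. We have
$$Z(F_h)=\frac{\mathbb E[\mathbf 1_{\{F_h\subset\pi\}}e^{H(\pi)}]}{\mathbb P(F_h\subset\pi)}.$$
Absorbing the denominator into the coefficient, we obtain polynomials
$$U_\pi=\sum_{h:\,F_h\subset\pi}a(h)\,y^h$$
that satisfy the hypothesis of Lemma 9.

### 3.4 The norm of the certificate

Fix $\pi$, and consider only histories with $F_h\subset\pi$. Fix $\delta\in(0,1/2)$. The constant $c$ of Theorem 5 will be small in terms of $\delta$.

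**Clusters.** Let $v\le D$ be the number of pairs activated in $h$, including $p_0$. The *cluster* of a plain pair $p$ is $\{p\}\cup\gamma$. That of an exceptional pair is $\{p\}\cup\gamma\cup\bar\gamma\cup\gamma'\cup\bar\gamma'$.

A cluster has at most seven pairs and at most three nodes on each side. Distinct clusters share no node, because covered nodes stay covered. The last cover chosen for $p$ is frozen, so it is the set of pairs of $\pi$ that meet $p$. Thus the clusters are determined by the activated pairs, the exceptional ones among them, and the first covers $\gamma$ of the latter.

**Parent links.** Each activated pair $q\ne p_0$ was created by a multiset while some pair $p$, its *parent*, was processed. By a fixed rule, designate one link of this multiset with end $q$ as the *parent link* of $q$. The parent links form a tree on the clusters. All other links, counted with multiplicity, are *extra*. We write:

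- $r$ for the number of extra links;
- $j$ for the number of exceptional pairs, and $d$ for their total number of children;
- $k_c$ for the number of activated pairs other than $p_0$ in community $c$.

**Slots.** Every link of $h$ has both ends in clusters, and one end in the cluster of the pair being processed. A *slot* is a link with both ends in clusters, together with a choice among the at most six multisets of these clusters. With $K=6\cdot7^2$, each edge of $X$ or $Y$ belongs to at most $K$ slots, and there are at most $Kv^2$ slots in all.

**Coefficients.** Let $h!$ be the product of $L!$ over the multisets of $h$. The probabilities in (E) and (C) contribute one factor for each pair they select. There are at most $5v$ such factors. The one for a pair $q$ is at most $1/(n_q-3v)\le(1+\delta)/n_q$. Also $1/\mathbb P(F_h\subset\pi)\le\prod_{q\in F_h}n_q$.

The powers of $n_q$ cancel for every frozen cover. For the first cover of an exceptional pair $p$, only $\bar\gamma$ is frozen, and $|\gamma|=|\bar\gamma|+1$, so a factor $1/n_p$ remains. Therefore
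$$|a(h)|\le(1+\delta)^{5v}\,\frac{\rho^{v-1+r}}{h!}\prod_{q\ne p_0\text{ activated}}\frac1{n_q}\ \prod_{p\text{ exceptional}}\frac1{n_p}. \tag{3}$$

Let $\alpha(h)$ be the exponent of $y^h$. Parent links use distinct edges. So an edge of multiplicity $m\ge2$ carries at least $m/2$ extra links, and the multinomial coefficient for its distribution among slots is at most $K^m$. Applying this on both sides gives
$$\alpha(h)!\le K^{4r}(h!)^2. \tag{4}$$

The remaining issue is that several histories may give the same monomial.

**Lemma 11.** *Put*
$$W(h)=(1-\delta)^{-4v}\,(K\delta^{-5})^{r}\,(3D\delta^{-5})^{j}\,3^{d}\prod_ck_c!\,.$$
*For every monomial, the sum of $1/W(h)$ over the histories with that monomial is at most $1$.*

*Proof.* We describe a randomized procedure which, given $\pi$ and the monomial, outputs each such history with probability at least $1/W(h)$. Call a node *visible* if it lies on an edge of the monomial. There are at most $2D$ visible nodes.

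(i) The nodes of every activated pair other than $p_0$ are visible. Any visible node outside the activated pairs lies in an exceptional cluster or on an extra link, so there are at most $4(j+r)$ such nodes. Discard each visible node outside $p_0$ independently with probability $\delta$. With probability at least $(1-\delta)^{2v}\delta^{4(j+r)}$, exactly the activated nodes remain.

(ii) Within each community, match the remaining nodes outside $p_0$ uniformly at random. This finds the activated pairs with probability $\prod_c1/k_c!$.

(iii) Declare each activated pair exceptional with probability $\delta$. This is correct with probability at least $(1-\delta)^v\delta^j$.

(iv) Guess the first cover of each exceptional pair $p=(k,l)$. If $\gamma\ne\{p\}$, then $L_2\neq\emptyset$ contains a link with an end among $(k,l')$, $(k',l)$ and $(k',l')$. So $k'$ or $l'$ is visible. Either one determines $\gamma$, because $(k',l')\in F_h\subset\pi$. There are thus at most $2D+1\le 3D$ options for each exceptional pair. All clusters are now known.

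(v) Declare each $X$-edge of the monomial, counted with multiplicity, to be extra with probability $\delta$, and guess a slot for each edge so declared. With probability at least $(1-\delta)^v(\delta/K)^r$, this finds all extra links and the multisets containing them. Delete their edges on both sides.

(vi) On each side, the remaining edges form a tree on the clusters, rooted at that of $p_0$. The edges leading from the cluster of $q$ toward the root determine the parent link of $q$. If the parent is plain, this link lies in $L_1$. Otherwise we guess among $L_1,L_2,L_3$. All these guesses are correct with probability $3^{-d}$.

These data determine $h$, and the product of the probabilities is at least $1/W(h)$. ∎

*Proof of Theorem 5.* Put $\tilde\rho=\rho/(1-\rho)$. Apply Cauchy-Schwarz with the weights of Lemma 11 to each coefficient of $U_\pi$, and then use (3) and (4). This gives
$$\|U_\pi\|^2\le\sum_hW(h)\,(1+\delta)^{10v}K^{4r}\,\tilde\rho^{\,2(v-1+r)}\prod_{q\ne p_0\text{ activated}}n_q^{-2}\prod_{p\text{ exceptional}}n_p^{-2}.$$
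Number the activated pairs other than $p_0$ in all $(v-1)!$ ways, and divide by $(v-1)!$. The parent relation becomes a tree on $\{0,\dots,v-1\}$. We fix this tree and sum over the other data in the following order.

*Extra links.* Each has weight $z=K^5\delta^{-5}\tilde\rho^2$ and occupies one of at most $Kv^2$ slots. They contribute at most $(1-z)^{-Kv^2}$. Since $v\rho^2\le D\rho^2\le c$, this is at most $(1+\delta)^v$ for small $c$.

*Exceptional pairs.* As $\bar\gamma\subset\pi$, an exceptional pair $p$ has at most $n_p+1$ first covers. Its weight is therefore at most
$$(n_p+1)\,n_p^{-2}\cdot3D\delta^{-5}\le6c\,\delta^{-5}.$$
For each of its children, there are at most $1+3+3=7$ choices for the multiset and the other end of the parent link, and there is a factor $3$ from $W$. So a vertex with $d_i$ children, which may be plain or exceptional, contributes at most $1+6c\,\delta^{-5}21^{d_i}$.

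*Activated pairs.* Given its community, a pair $q$ has at most $n_q^2$ values, which cancels $n_q^{-2}$. Its parent link has $\kappa$ orientations and weight $\tilde\rho^2$. Finally, the sum of $\prod_ck_c!$ over all assignments of communities is $N(N+1)\cdots(N+v-2)\le(N+D)^{v-1}$.

Thus $\|U_\pi\|^2$ is bounded by the series (1) with parameter $\lambda'=\kappa(N+D)\tilde\rho^2$ and
$$\phi(d)=\theta\,(1+6c\,\delta^{-5}21^d),\qquad\theta=(1+\delta)^{11}(1-\delta)^{-4}.$$
It is therefore at most any $y$ for which
$$\theta\big(e^{\lambda'y}+6c\,\delta^{-5}e^{21\lambda'y}\big)\le y. \tag{5}$$

Since $\lambda_0<1/e$, there is $y\in(x(\lambda_0),x(\lambda_0)+\eta)$ with $e^{\lambda_0y}<y$. Choose $\delta$ so that $\theta e^{\lambda_0y}<y$. We have $\lambda'\le(\lambda_0+2c)/(1-\sqrt c)^2$, so (5) holds for small $c$. Lemma 9 completes the proof. ∎

### 3.5 Sharpness

*Proof of Proposition 6.* Write $p_0=(i,j)$, with community $c_0$. Let $\mathcal T$ range over trees with $|\mathcal T|\le k$ edges whose vertices are distinct communities and include $c_0$. The edges are oriented when $\kappa=2$. Put
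$$\Phi_{\mathcal T}(A,i)=\prod_{c\in\mathcal T,\ c\ne c_0}n_c^{-1/2}\ \sum\prod_eA_e .$$
The sum is over the copies of $\mathcal T$ that use $i$ and one node from each other community of $\mathcal T$, and $e$ ranges over the edges of the copy. Let $f=\sum_{\mathcal T}\rho^{|\mathcal T|}\Phi_{\mathcal T}(A,i)\Phi_{\mathcal T}(B,j)$. By Cayley's formula,
$$\mathbb E[f\mid p_0\in\pi]=\sum_{\mathcal T}\rho^{2|\mathcal T|}=\sum_{v=1}^{k+1}\binom{N-1}{v-1}v^{v-2}(\kappa\rho^2)^{v-1},$$
which tends to the stated sum. We show that $\mathbb Ef^2$ has the same limit.

Identify $X$ with $Y$ through $\pi$. By symmetry we may then average over $i,j$ in $c_0$. Expand $f^2$ over two trees $\mathcal T,\mathcal T'$ and their four copies. A community in just one tree has two chosen nodes and weight $n_c^{-1}$. A community in both has four chosen nodes and weight $n_c^{-2}$. At the root these nodes are $i,i,j,j$.

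A term has zero expectation unless every edge is repeated. Hence two chosen nodes must coincide, and four must either coincide or form two distinct couples. Each edge of $\mathcal T\triangle\mathcal T'$ contributes a further factor $\rho$. The terms in which four nodes coincide somewhere therefore total
$$O\Big(b^{-1}\sum_{\mathcal T,\mathcal T'}\rho^{2|\mathcal T\cup\mathcal T'|}\Big)=O(b^{-1}),$$
because $\mathcal T\cup\mathcal T'$ is connected and $N\rho^2$ is bounded.

In the remaining terms, the couples at the root consist of the two $A$-copies and the two $B$-copies. Repetition of edges propagates this pattern along both trees, which forces $\mathcal T=\mathcal T'$. These terms total $(1+O(b^{-1}))\sum_{\mathcal T}\rho^{2|\mathcal T|}$. ∎

## 4 Computation via entropic regularization

Throughout this section we work in the many-community regime.

### 4.1 The leave-out scheme

An entropic GW step linearizes the distortion at the current coupling and solves the resulting entropic transport problem. We make three changes to the iteration of [PCS16]:

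- We use the standardized weights $A,B$, with both edge directions.
- We keep communities matched to each other.
- We update each community from a coupling that was computed without it.

Let $P$ be a label-preserving doubly stochastic matrix on a union $V$ of communities, and let $c$ be a community outside $V$. For a pair $(i,j)$ in $c$, the linearized cost is
$$\sum_{k,l\in V}P_{kl}\big[(A_{ik}-B_{jl})^2+(A_{ki}-B_{lj})^2\big],$$
with the second square omitted when $\kappa=1$. Up to terms depending only on $i$ or only on $j$, this equals $-2\,\mathbf a_i^TQ\,\mathbf b_j$. Here $\mathbf a_i$ and $\mathbf b_j$ list the standardized weights of the edges joining $i$ and $j$ to $V$, and $Q$ is block diagonal with $\kappa$ copies of $P$.

The *entropic update* with parameter $\beta$ is the doubly stochastic scaling of the matrix $(e^{C_{ij}})$, where
$$C_{ij}=\beta\,\mathbf a_i^TQ\,\mathbf b_j. \tag{6}$$

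**Definition 4 (Leave-out scheme).** Put $T=2\log^*n$ and $g=T^2$. Split the communities into $g$ groups whose sizes differ by at most one. For $0\le t<T$, set
$$\lambda_t=\lambda\,\frac{g-T+t}{g},\qquad x_0=1,\qquad x_{t+1}=\min(e^{\lambda_tx_t},\log^3n),\qquad\theta_t=\frac{\log x_{t+1}}{\lambda_tx_t}\le1 .$$
For each set $S$ of at least $g-T$ groups we define a matrix $P^S$, with one block $P_c^S$ for each community in $S$.

- If $|S|=g-T$, every entry of $P^S_c$ is $1/n_c$.
- If $|S|=g-T+t+1$, then $P_c^S$ is the entropic update with $\beta=\theta_t\rho$, computed from $P^{S'}$, where $S'$ is $S$ without the group of $c$.

The output is $\widehat P=P^{\{1,\dots,g\}}$, together with the map $\widehat\pi$ that sends $i$ to a maximizer of $j\mapsto C_{ij}$ in the last update.

**Theorem 12.** *In the many-community regime, the following hold.*

1. *If $\lambda>1/e$, then w.h.p. $\widehat\pi=\pi$. So the scheme finds the unique optimal coupling and the exact value of $d_{\mathcal N,2}(X,Y)$.*
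2. *If $\lambda<1/e$, then the gain of the entry $\widehat P_{p_0}$ tends to $x(\lambda)$.*

*Both statements remain true if each scaling is replaced by a single normalization of the rows of $(e^{C_{ij}})$. The scheme then uses $O(n^3\log n)$ arithmetic operations and exponentials.*

### 4.2 Analysis of one update

From now on we condition on $\pi$ and use it to identify $X$ with $Y$. The trace of a block is then its mass on correct pairs.

**Lemma 13.** *In (6), let $Q$ be a deterministic nonnegative matrix with row and column sums at most $2$ and $\|Q\|_F^2\ge N/2$. Let $0<\beta\le\rho$, and suppose that*
$$m=\beta\rho\operatorname{tr}Q\qquad\text{and}\qquad s^2=\beta^2\|Q\|_F^2$$
*are at most $3.1\log\log n$. Then with probability $1-O(n^{-9})$, the update $P^+$ satisfies*
$$\log\operatorname{tr}P^+=m+O(\log^{-2}n),\qquad\log\|P^+\|_F^2=s^2+O(\log^{-2}n),$$
*and*
$$\max_{i,j}|C_{ij}-m\mathbf 1_{\{i=j\}}|=O(s\sqrt{\log n}). \tag{7}$$
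*The same holds for the row-normalized update, whose column sums are then at most $2$.*

*Proof.* All estimates below hold with the stated probability. Put $u_i=\beta Q^T\mathbf a_i$, so that $C_{ij}=u_i\cdot\mathbf b_j$. We have $\|Q\|_{op}\le2$ and $\rho\asymp N^{-1/2}\le\log^{-5}n$. Sub-Gaussian tails and the Hanson-Wright inequality give, for all $i,j$,
$$\|u_i\|_\infty=O(\rho\sqrt{\log n}),\qquad|u_i|^2=s^2\big(1+O(\rho\sqrt{\log n})\big),$$
$$\rho\,u_i\cdot\mathbf a_j=m\mathbf 1_{\{i=j\}}+O(\rho s\sqrt{\log n}).$$

Condition on vectors $\mathbf a_i$ with these properties. In both models, the coordinates of the vectors $\mathbf b_j-\rho\mathbf a_j$ are then independent, centered and uniformly sub-Gaussian, with variance $1+O(\rho)$. This gives (7).

The log moment generating function of such a coordinate is $\frac12z^2(1+O(\rho+|z|))$ for $|z|\le1$. So with $\delta=\log^{-4}n$, for each fixed $k$,
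$$\log\mathbb E[e^{kC_{ij}}\mid\mathbf a]=km\mathbf 1_{\{i=j\}}+k^2s^2/2+O_k(\delta). \tag{8}$$

Let $G_{ij}=e^{C_{ij}-s^2/2}/n_c$. The entries of one row are conditionally independent, and so are the diagonal entries. By (8), every fixed moment of $e^{C_{ij}}$ is polylogarithmic in $n$, while $n_c\ge n^\varepsilon$. Rosenthal's inequality with a large fixed exponent therefore gives
$$\sum_jG_{ij}=1+O(\delta),\qquad\sum_jG_{ij}^2=\frac{e^{s^2}}{n_c}(1+O(\delta)),\qquad\operatorname{tr}G=e^m(1+O(\delta)).$$
Exchanging the two networks shows that the column sums are also $1+O(\delta)$. This proves the lemma for the row-normalized update.

For the exact scaling, Chebyshev's and Hoeffding's inequalities show that $C_{ij}\ge-3s$ for at least three quarters of each row. Hence any two normalized rows of $G$ share mass at least $\frac13e^{-3s-s^2/2}\ge w$, where $w=\log^{-2}n$.

Write $P^+_{ij}=\alpha_iG_{ij}\alpha_j'$ and $R=\max\alpha'/\min\alpha'$. Up to a factor $1+O(\delta)$, each $1/\alpha_j'$ is an average of the $\alpha_i$, and each $1/\alpha_i$ is an average of the $\alpha'_j$. Any two averages of the second kind share weight $w$. Thus
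$$R\le(1+O(\delta))\frac{\max\alpha}{\min\alpha}\le(1+O(\delta))\big(w+(1-w)R\big).$$
It follows that $R=1+O(\delta/w)$. So $\alpha_i\alpha_j'=1+O(\log^{-2}n)$ for all $i,j$, and the estimates pass from $G$ to $P^+$. ∎

*Proof of Theorem 12.* For large $n$, the scheme uses at most $(g+1)^T\le\log n$ sets $S$. With row normalization, each costs $O(n^3)$ operations.

Put $q_0=1$ and $q_{t+1}=\exp(\theta_t^2\lambda_tq_t)$. By induction, $q_t\le x_t$. We claim that with probability $1-O(n^{-7})$, for all $0\le t\le T$, all $S$ with $|S|=g-T+t$, and all $c$ in $S$,
$$\Big|\log\frac{\operatorname{tr}P_c^S}{x_t}\Big|\le e_t,\qquad\Big|\log\frac{\|P_c^S\|_F^2}{q_t}\Big|\le e_t,\qquad e_t=\frac{(C\log\log n)^t}{\log^2n}. \tag{9}$$
Note that $e_T\to0$.

For $t=0$ the claim is exact. The matrix $P^{S'}$ depends only on edges with both ends in $S'$, so it is independent of the vectors $\mathbf a_i,\mathbf b_j$ used to compute $P_c^S$. Condition on it and assume (9) at level $t$. Then Lemma 13 applies with
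$$m=\theta_t\lambda_tx_t\,(1+O(e_t)),\qquad s^2=\theta_t^2\lambda_tq_t\,(1+O(e_t)), \tag{10}$$
where the relative rounding error $O(g/N)$ in the group sizes is absorbed into $e_t$. The main terms in (10) are $\log x_{t+1}$ and $\log q_{t+1}$, both at most $3\log\log n$. This gives (9) at level $t+1$ if $C$ is large. A union bound over $S$ and $c$ proves the claim.

Suppose $\lambda>1/e$. For large $n$, every $\lambda_t$ exceeds some fixed $\lambda_*>1/e$. Since $e^{\lambda_*x}\ge e\lambda_*x$, the sequence $x_t$ passes any fixed bound in $O(1)$ steps. After that, $z_t=\lambda_*x_t/2$ satisfies $z_{t+1}\ge e^{z_t}$ until the cap is reached. Hence $x_{T-1}=\log^3n$ for large $n$.

In the last update, (10) and $q_{T-1}\le x_{T-1}$ give $m/s\ge(1-o(1))\sqrt{\lambda_*}\log^{3/2}n$. By (7), every diagonal entry of $C$ exceeds every off-diagonal entry. So $\widehat\pi=\pi$, and Theorem 3 completes part 1.

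Suppose $\lambda<1/e$. Then $\theta_t=1$ and $q_t=x_t\le x(\lambda)$. Since $\lambda_t\to\lambda$ uniformly and $T\to\infty$, we have $x_T\to x(\lambda)$. Let $c$ be the community of $p_0$. The scheme commutes with relabelings inside communities, so
$$\operatorname{gain}(\widehat P_{p_0})=\frac{(\mathbb E\operatorname{tr}\widehat P_c)^2}{\mathbb E\|\widehat P_c\|_F^2}.$$
Both random variables are at most $n$, so the event on which (9) fails is negligible. The gain therefore tends to $x(\lambda)$. ∎

## 5 Discussion

With many communities, the optimal GW coupling is the hidden matching for every $\lambda>0$, but low-degree methods cannot approach it when $\lambda<1/e$. Below that point, combining all motif statistics up to degree $o(\min(N,b))$ gives asymptotically the same gain as the entropic scheme. Above it, the scheme already solves the nonconvex problem exactly.

Theorem 5 is unconditional, but reading it as a statement about running time is heuristic. A reduction from a standard hardness assumption would be valuable. We have also not treated the critical value $\lambda=1/e$, algorithms for sparse Bernoulli networks, or the iteration without the leave-out device. Finally, one would like to replace exact labels by noisy node attributes, and to identify the quantity that then plays the role of $N$.

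## References

- [Ada15] R. Adamczak. A note on the Hanson-Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, 2015.
- [CM19] S. Chowdhury, F. Mémoli. The Gromov-Wasserstein distance between networks and stable network invariants. arXiv:1808.04337.
- [CR24] S. Chai, M. Z. Rácz. Efficient graph matching for correlated stochastic block models. arXiv:2412.02661.
- [CWY26] J. Cheng, Z. Wang, L. Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.
- [DDL23] J. Ding, H. Du, Z. Li. Low-degree hardness of detection for correlated Erdős-Rényi graphs. Preprint, 2023.
- [DL22] J. Ding, Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677.
- [DM15] Y. Deshpande, A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.*, 2015.
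- [EGV25] B. Even, C. Giraud, N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. Preprint, 2025.
- [Gan22] L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. *MSML*, 2022.
- [GR96] S. Gold, A. Rangarajan. A graduated assignment algorithm for graph matching. *IEEE Trans. PAMI*, 1996.
- [HWX18] B. Hajek, Y. Wu, J. Xu. Submatrix localization via message passing. *JMLR*, 2018.
- [KWB22] D. Kunisky, A. S. Wein, A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. *ISAAC proceedings*, 2022.
- [Li25] Z. Li. Algorithmic contiguity from low-degree conjecture and its consequences in correlated random graphs. Preprint, 2025.
- [MWXY23] C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.
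- [PCS16] G. Peyré, M. Cuturi, J. Solomon. Gromov-Wasserstein averaging of kernel and distance matrices. *ICML*, 2016.
- [RGK23] G. Rioux, Z. Goldfeld, K. Kato. Entropic Gromov-Wasserstein distances: stability and algorithms. arXiv:2306.00182.
- [SW22] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- [SW25] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
- [WWW24] Z. Wang, W. Wang, L. Wang. Efficient algorithms for attributed graph alignment with vanishing edge correlation. *COLT*, 2024.
- [WXY22] Y. Wu, J. Xu, S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inform. Theory*, 2022.
- [YSC23] J. Yang, D. Shin, H. W. Chung. Efficient algorithms for exact graph matching on correlated stochastic block models with constant correlation. *ICML*, 2023.
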